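\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\title{The Memory of Affine Feedback under Mixed Uncertainty:
A Sharp Law and a Compact Reformulation for Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust planners for swarms give each agent an affine feedback on its disturbance history, which takes a number of gains quadratic in the horizon $T$. With one source of uncertainty, the history can be dropped at no loss. This article determines how much of it is needed when ellipsoidal deterministic uncertainty and Gaussian noise act together. We consider linear time-varying agents with $n$ measured states, a block-diagonal ellipsoid, white noise, and specifications that are monotone in the reachable ellipsoid and the covariance at each step. Matching a given affine policy exactly can require a linear controller with about $nT/2$ states. Matching it to accuracy $\eps$, relative to the combined effect of the two sources, requires $\Theta(n\log^2(1/\eps))$ states in the worst case over all plants and horizons. We also give explicit linear matrix inequalities, with $T+1$ stages and blocks of size polylogarithmic in $T/\eps$, that replace the history-dependent gains to this accuracy for any number of agents. The logarithmic law is specific to two sources: with three or more sources and $n\ge3$, the worst-case memory is polynomial in $1/\eps$. For output feedback with two sources, we prove the upper bound $O(n\log(1/\eps)\log(T/\eps))$.
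\end{abstract}

\section{Introduction}
The agents of a swarm face disturbances of different kinds. Some are well described by a probability law, while for others only a bound is known. A safe plan must control the effect of both, and it must remain small enough to be computed and stored by each agent.

Kotsalis, Lan and Nemirovski \cite{KLN} showed that steering under such \emph{mixed} uncertainty is a convex problem over affine purified-output policies \cite{BBN}. Abdul, Saravanos and Theodorou \cite{AST} brought this model to swarms, with second-order cone reformulations of the collision constraints and a distributed solver. These policies have a gain for each pair of time steps. The framework of \cite{AST} therefore allows the feedback to be cut to a window of $\gamma_h$ steps, and its complexity estimate for one agent grows as $T^{7/2}\gamma_h^3$. No bound is given on what the cut loses.

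For Gaussian noise alone, this difficulty has been resolved. Memoryless state feedback is optimal, and the design is a semidefinite program (SDP) in the covariances whose size is linear in $T$ \cite{BB,LRT}. Kumagai and Oguri \cite{KO} recently treated the optimality of memoryless policies under chance constraints. These arguments propagate a single matrix per step. In the mixed case, one feedback must shape two matrices, and it cannot observe which source caused a given deviation. Time-invariant multiobjective $H_2$ problems have a similar feature and admit controllers of finite order \cite{KR}. We show that the exact order becomes unbounded once the relative strength of the sources varies in time.

This raises two questions. How much memory does mixed uncertainty require? Can the design be written with nearly linearly many variables, without giving up the full policy class? We answer both for affine policies, stagewise uncertainty and monotone specifications, as defined in Section~\ref{sec:problem}. Our contributions are the following.
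\begin{enumerate}
\item We give an explicit SDP that describes, to accuracy $\eps$, everything achievable by affine feedback. Its blocks have size $O((n+n_u)\log(1/\eps)\log(T/\eps))$, where $n_u$ is the number of inputs. Only consecutive steps are coupled, and every feasible point yields a controller.
\item We prove that the worst-case controller order for accuracy $\eps$ is $\Theta(n\log^2(1/\eps))$, with absolute constants. Exact matching can need order $n(\lfloor T/2\rfloor-1)$, and a window can fail unless it covers nearly the entire horizon.
\item We extend the upper bound to output feedback, with one factor $\log(1/\eps)$ replaced by $\log(T/\eps)$.
\item We show that with three or more sources and $n\ge3$, the worst-case order is polynomial in $1/\eps$.
\end{enumerate}

The main idea is to steer a whole curve of matrices in place of the covariance. This curve is built from parallel sums \cite{AD}, and it is a quadratic $K$-functional in the language of interpolation theory. Our transfer principle is a matrix-valued form of Ameur's theorem on Hilbert couples \cite{Ameur}, which is related to earlier work of Donoghue \cite{Donoghue}. The rational approximations are of Zolotarev type \cite{BT}, and combining solutions at logarithmically spaced parameters is an idea from reduced-basis methods \cite{MPT}. The dependence on the horizon is removed by the excess-demand argument of equilibrium theory \cite{Debreu}. The versions of these tools that we need are proved in the Appendix.

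\noindent\textit{\textbf{Organization of Paper:}}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:reform} derives the SDP, and Section~\ref{sec:memory} gives the memory law. Section~\ref{sec:ext} treats output feedback and additional sources. Section~\ref{sec:complexity} discusses computational cost.

\noindent\textit{\textbf{Notations:}}
The symbol $\preceq$ denotes the semidefinite order, $X^+$ the pseudoinverse, $X\oplus Y$ a block-diagonal matrix, and $[X;Y]$ a vertical stack. For a symmetric matrix $M$, we write $M[x]=x\T Mx$. The superscripts $a,b,1,2$ on matrices label sources of uncertainty and are not powers. Logarithms are natural unless a base is shown.

\section{Problem Statement}\label{sec:problem}
\subsection{Problem Setup}
\subsubsection{Dynamics}
Each of $N$ agents follows a nominal trajectory of its own linear dynamics and corrects its own deviations. We omit the agent index. The deviations $x_k\in\Rb^n$ and $u_k\in\Rb^{n_u}$ of the state and the input satisfy
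\begin{equation}\label{eq:dyn}
x_0=e_0,\qquad x_{k+1}=A_kx_k+B_ku_k+e_{k+1}
\end{equation}
for $0\le k<T$. Nothing is assumed about $A_k$ and $B_k$. We set $z_k=[x_k;u_k]\in\Rb^p$, where $p=n+n_u$ and $u_T$ is a dummy input. We also set $F_k=[A_k,\ B_k]$ and $J=[I_n,\ 0]$.

\subsubsection{Uncertainty Characterization}
The disturbance is
\[
e_k=C_kd_k+D_kw_k,\qquad \textstyle\sum_{k=0}^T\|d_k\|_2^2\le\tau,
\]
where the $w_k$ are independent standard Gaussian vectors. This is the mixed model of \cite{AST} with a block-diagonal ellipsoid and white noise. The two sources have \emph{intensities} $W_k^1=\tau C_kC_k\T$ and $W^2_k=D_kD_k\T$.

For $\kappa\ge2$, a pair $(W^1,W^2)$ of positive semidefinite matrices is \emph{$\kappa$-balanced} if $W^1\preceq\kappa W^2$ and $W^2\preceq\kappa W^1$. The data are $\kappa$-balanced if this holds at every step. We give results for both balanced and arbitrary data.

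\subsubsection{Policies and Their Order}
A \emph{policy} is a causal linear map $u_k=\sum_{j\le k}U_{kj}e_j$. This is the class of purified-state policies with full history, because the purified states satisfy $\delta_0=e_0$ and $\delta_{k+1}=A_k\delta_k+e_{k+1}$. Under a policy we have $z_k=\sum_{j\le k}\Phi_{kj}e_j$, and we define the \emph{Gramians}
\begin{equation}\label{eq:gram}
G^a_k=\sum_{j\le k}\Phi_{kj}W^a_j\Phi_{kj}\T .
\end{equation}
As $d$ varies, the mean of $z_k$ fills the ellipsoid $\{(G^1_k)^{1/2}v:\|v\|_2\le1\}$. The covariance of $z_k$ is $G_k^2$.

The \emph{order} of a policy is the least $\nu$ for which it is produced by a controller
\begin{equation}\label{eq:ctrl}
\xi_{k+1}=\mathcal A_k\xi_k+\mathcal B_kx_k,\qquad
u_k=\mathcal C_k\xi_k+\mathcal D_kx_k,
\end{equation}
with $\xi_k\in\Rb^\nu$ and $\xi_0=0$. Order zero means memoryless state feedback. The \emph{Hankel rank} of a policy is $\max_k\rank\,(U_{ij})_{i\ge k,\,j<k}$. We have
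\begin{equation}\label{eq:hankel}
|\,\text{order}-\text{Hankel rank}\,|\le n .
\end{equation}
Indeed, disturbances before time $k$ affect later inputs only through $(x_k,\xi_k)$. Conversely, a causal matrix of Hankel rank $\nu$ has a time-varying realization with $\nu$ states \cite{DV}. Storing $F_kz_k$ in $n$ further states makes $e_{k+1}$ available to that realization.

\subsection{Problem Formulation}
\begin{problem}[Swarm Planning under Mixed Uncertainty]\label{prob}
Choose a nominal trajectory and a policy for each agent to minimize a cost subject to constraints. The cost and the constraints depend only on the nominal trajectories and the Gramians of the agents. They are \emph{monotone}: decreasing Gramians in the semidefinite order preserves feasibility and does not increase the cost.
\end{problem}

No convexity is required. The reformulated obstacle, inter-agent and target constraints of \cite{AST} are monotone, since they bound margins of the form $\sqrt{G^1_k[h]}+\beta\sqrt{G^2_k[h]}$ with $\beta\ge0$. So are covariance bounds, exact robust constraints on the means at one time step, and the expected quadratic control effort at $d=0$. Constraints on the joint deviation at several times are not covered. Neither is the Frobenius penalty on the gain matrix that \cite{AST} uses as a measure of effort.

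A policy with Gramians $G'$ is an \emph{$\eps$-substitute} for a policy with Gramians $G$ if
\begin{equation}\label{eq:sub}
G'^a_k\preceq G^a_k+\eps\textstyle\sum_bG^b_k\qquad\text{for all }a,k .
\end{equation}
It is a \emph{relative} $\eps$-substitute if $G'^a_k\preceq(1+\eps)G^a_k$ for all $a,k$.

The right side of \eqref{eq:sub} is the Gramian of the original policy for the \emph{inflated} intensities $W^a_k+\eps\sum_bW^b_k$. Hence a plan that is feasible for the inflated data remains exactly feasible for the true data, at no greater cost, when every agent adopts an $\eps$-substitute.

\section{Reformulation of the Feedback Design}\label{sec:reform}
\subsubsection{The Profile of a Policy}
Any $\kappa$-balanced pair can be written as
\begin{equation}\label{eq:diag}
W^1=V\Lambda V\T,\qquad W^2=VV\T,
\end{equation}
where $V$ has full column rank and $\Lambda$ is diagonal with entries in $[1/\kappa,\kappa]$. For $t>0$, define the parallel sum $W(t)$ by
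\begin{equation}\label{eq:par}
W(t)[f]=\min_g\big(W^1[g]+tW^2[f-g]\big).
\end{equation}
Then $W(t)=V\phi_t(\Lambda)V\T$, where $\phi_t(\lambda)=t\lambda/(t+\lambda)$. In particular, $W(t)\to W^1$ as $t\to\infty$, and $W(t)/t\to W^2$ as $t\to0$.

We call $Z_k(t)=\sum_{j\le k}\Phi_{kj}W_j(t)\Phi_{kj}\T$ the \emph{profile} of a policy. Its two ends give the two Gramians. For each $t$, it obeys the usual covariance recursion
\begin{equation}\label{eq:rec}
JZ_k(t)J\T=F_{k-1}Z_{k-1}(t)F_{k-1}\T+W_k(t).
\end{equation}
Here and below, terms with index $-1$ are omitted. The next result explains why the profile is the right state variable: a system with a smaller profile can imitate one with a larger profile, for both sources at once.

\begin{proposition}[Transfer]\label{prop:transfer}
Let $(W^1,W^2)$ and $(Y^1,Y^2)$ be balanced pairs, possibly of different sizes. Suppose that $\Phi W(t)\Phi\T\preceq\Psi Y(t)\Psi\T$ for all $t>0$. Then there is a matrix $L$ such that $\Psi L=\Phi$ on the range of $W^2$, and
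\[
LW^aL\T\preceq Y^a,\qquad a=1,2 .
\]
If $\Psi$ is surjective, $L$ can be chosen so that $\Psi L=\Phi$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:transfer}.\end{proof}

\subsubsection{Reduction to Finitely Many Nodes}
Fix $\kappa\ge2$ and $0<\eta\le1/2$, and let $s=\lceil\log_2(1/\eta)\rceil$. The \emph{nodes} $t_1,\dots,t_r$ are the numbers $\exp(i/s)$, for integers $i$ with $|i|\le s(1+\log\kappa)$. Thus
\begin{equation}\label{eq:r}
r=O\big(\log\kappa\,\log(1/\eta)\big).
\end{equation}
We write $\rho=(1+\eta)/(1-\eta)$.

\begin{proposition}\label{prop:nodes}
The nodes have the following properties.
\begin{enumerate}
\item[(a)] Suppose that two $\kappa$-balanced pairs satisfy $\Phi W(t_l)\Phi\T=\Psi Y(t_l)\Psi\T$ at every node. Then $\Phi W(t)\Phi\T\preceq\rho\,\Psi Y(t)\Psi\T$ for all $t>0$.
\item[(b)] For each $\lambda\in[1/\kappa,\kappa]$ there are real numbers $\omega_l(\lambda)$ with sum one such that, for all $t>0$,
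\[
\Big|\frac1{t+\lambda}-\sum_l\frac{\omega_l(\lambda)}{t+t_l}\Big|
\le\frac{\eta\sqrt{\lambda/t}}{t+\lambda}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:nodes}.\end{proof}

\subsubsection{The Semidefinite Reformulation}
Let $E_0,\dots,E_r$ be the $p\times(r+1)p$ matrices that select the successive blocks of a vector. The variables are symmetric matrices $Y^1_k,Y^2_k$ of size $(r+1)p$, for $0\le k\le T$. With the abbreviations
\[
Z_{k,l}=E_lY^1_kE_0\T,\qquad \hat G^a_k=E_0Y^a_kE_0\T,
\]
we impose, for all $k$ and for $l=1,\dots,r$,
\begin{subequations}\label{eq:sdp}
\begin{gather}
Y^1_k\preceq\kappa Y^2_k,\qquad Y^2_k\preceq\kappa Y^1_k,\label{eq:sdpa}\\
E_lY^1_k=t_l(E_0-E_l)Y^2_k,\label{eq:sdpb}\\
JZ_{k,l}J\T=F_{k-1}Z_{k-1,l}F_{k-1}\T+W_k(t_l).\label{eq:sdpc}
\end{gather}
\end{subequations}
Since $\kappa>1$, \eqref{eq:sdpa} implies $Y^a_k\succeq0$. Equation \eqref{eq:sdpb} makes the value of the profile at each node a linear function of the variables.

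\begin{theorem}\label{thm:sdp}
Let the data be $\kappa$-balanced, let $0<\eps\le1/2$, and take $\eta=\eps/(6(T+1))$, so that $r=O(\log\kappa\,\log(T/\eps))$.
\begin{enumerate}
\item[(a)] For every policy, \eqref{eq:sdp} has a solution with $\hat G^a_k=G^a_k$ for all $a,k$.
\item[(b)] For every solution of \eqref{eq:sdp}, there is a policy of order at most $(r+1)p$ with $G^a_k\preceq(1+\eps)\hat G^a_k$ for all $a,k$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:sdp}.\end{proof}

Arbitrary data are reduced to balanced data by setting
\begin{equation}\label{eq:reg}
\tilde W^a_k=W^a_k+\tfrac\eps3(W^1_k+W^2_k).
\end{equation}
These intensities are $(1+3/\eps)$-balanced, and for $\eps\le1$,
\begin{equation}\label{eq:sandwich}
W^a_k\preceq\tilde W^a_k,\quad
(1+\tfrac\eps3)\tilde W^a_k\preceq W^a_k+\eps(W^1_k+W^2_k).
\end{equation}
By \eqref{eq:gram}, the same inequalities hold for the Gramians of any policy.

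\begin{corollary}\label{cor:swarm}
Consider Problem~\ref{prob} with arbitrary intensities and any $N$, and let $0<\eps\le1/2$. Replace the policy of each agent by the system \eqref{eq:sdp}, written for $\tilde W$ and accuracy $\eps/3$. Use $(1+\eps/3)\hat G^a_k$ in place of its Gramians. The blocks then have size $O(p\log(1/\eps)\log(T/\eps))$. Every feasible point of the new problem yields a feasible plan for Problem~\ref{prob} at no greater cost. The new optimal value is at most that of Problem~\ref{prob} with inflated intensities.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:sdp} with \eqref{eq:sandwich} and monotonicity. Part (b) gives the claim about feasible points, and part (a) gives the claim about the optimal value.
\end{proof}

\section{Memory Analysis}\label{sec:memory}
The controller of Theorem~\ref{thm:sdp} loses a factor $\rho$ at each step, so its order grows with $\log T$. A different construction removes this dependence and is optimal up to a constant.

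Definitions \eqref{eq:gram} and \eqref{eq:sub} make sense for any number $q$ of positive semidefinite intensity sequences. Let $\nu_q(n,\eps)$ be the least $\nu$ such that every policy has an $\eps$-substitute of order at most $\nu$, for every plant with $n$ states, every horizon and every choice of $q$ sources. The known result for one source reads $\nu_1=0$.

\begin{theorem}\label{thm:memory}
There are absolute constants $c,C,\eps_0>0$ such that the following hold for all $n\ge1$, $\kappa\ge2$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] For $\kappa$-balanced data, every policy has a relative $\eps$-substitute of order at most $Cn\log\kappa\,\log(1/\eps)$.
\item[(b)] There are $\kappa$-balanced data and a policy all of whose relative $\eps$-substitutes have order at least $cn\log\kappa\,\log(1/\eps)$.
\item[(c)] Without any balance assumption,
\[
cn\log^2(1/\eps)\le\nu_2(n,\eps)\le Cn\log^2(1/\eps).
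\]
\item[(d)] For each $T\ge2$, there are $\kappa$-balanced data and a policy all of whose $0$-substitutes have order at least $n(\lfloor T/2\rfloor-1)$.
\end{enumerate}
The lower bounds hold for the integrator $A_k=B_k=I_n$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

The construction for part (a) runs $r$ linear-quadratic regulators in parallel. Each disturbance is divided among them according to the relative strength of the two sources in its direction. The regulator weights come from a fixed-point theorem, so part (a) is an existence result. Theorem~\ref{thm:sdp} is its convex counterpart.

\begin{remark}\label{rem:window}
A window of recent purified states can be a poor use of memory. For every $T\ge4$ and $\kappa\ge2$, Appendix~\ref{app:lower} gives a scalar $\kappa$-balanced example with the following property. A relative $\eps$-substitute that is memoryless, or has window length $\gamma_h\le T-2$, must have $1+\eps\ge\sqrt\kappa/8$.
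\end{remark}

\section{Extension to Other Uncertainty Models}\label{sec:ext}
\subsubsection{Output Feedback}
Suppose that only $y_k=H_kx_k$ is measured. Policies are now causal linear functions of the purified outputs $v_k=H_k\delta_k$, and $y_k$ replaces $x_k$ in \eqref{eq:ctrl}. Measurement noise and disturbances generated by linear filters are included by enlarging the state. In that case, $n$ is the enlarged dimension.

\begin{proposition}\label{prop:output}
Let $0<\eps\le1/2$. For $\kappa$-balanced data, every output-feedback policy has an output-feedback relative $\eps$-substitute of order $O(n\log\kappa\,\log(T/\eps))$. For two arbitrary sources, it has an output-feedback $\eps$-substitute of order $O(n\log(1/\eps)\log(T/\eps))$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:output}.\end{proof}

\subsubsection{Three or More Sources}
A third source arises, for example, when two deterministic disturbances have separate budgets. The arguments above rely on the simultaneous diagonalization \eqref{eq:diag}, which is not available for three matrices. The conclusion fails as well.

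\begin{theorem}\label{thm:three}
There are absolute constants $c,C>0$ such that, for $q\ge3$, $n\ge3$ and $0<\eps\le1/3$,
\[
c\,\eps^{-1/8}-n\le\nu_q(n,\eps)\le n^3(C/\eps)^{qn^2}+n .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:three}.\end{proof}

\section{Computational Complexity Analysis}\label{sec:complexity}
A policy with full history has $\Theta(T^2nn_u)$ gains. The system \eqref{eq:sdp} has $O(Tp^2r^2)$ variables and equations, and it couples only consecutive steps. Suppose that the cost and the remaining constraints of an agent's convex subproblem also couple only consecutive steps, and have bounded size at each step. The Newton systems of an interior-point method are then banded, and each takes $O(T(pr)^6)$ arithmetic operations. For comparison, the dense estimate used in \cite{AST} grows as $T^6$ per Newton step when $\gamma_h=T$.

The controller is recovered from the $T+1$ problems \eqref{eq:L}. They are independent of each other, and a Schur complement turns each into a linear matrix inequality problem of size $O(pr)$. Since \eqref{eq:sdp} is local to an agent, the positions and margins exchanged in the distributed method of \cite{AST} are unchanged.

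These are size and operation counts. We make no claim about numerical conditioning, and \eqref{eq:sdp} need not be strictly feasible. The collision constraints remain nonconvex in the nominal trajectories.

\section{Conclusion}
For affine state-history feedback with stagewise uncertainty, the worst-case memory needed for accuracy $\eps$ depends sharply on the number of sources. It is zero for one source, $\Theta(n\log^2(1/\eps))$ for two, and polynomial in $1/\eps$ for three or more when $n\ge3$. In the mixed case, the full policy class can be replaced to accuracy $\eps$ by an SDP of nearly linear size in the horizon. It remains open whether the factor $\log T$ can be removed from this SDP and from the output-feedback bound. A numerically stable implementation is also left for future work.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}
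We first describe a least-squares problem with one parameter.

\begin{lemma}\label{lem:ls}
Let $Q^1,Q^2\succ0$ and let $\Psi$ be a linear map. For $\lambda>0$ and $x$ in the range of $\Psi$, let $y(\lambda)$ minimize $(\lambda Q^1+Q^2)[y]$ subject to $\Psi y=x$, and let $\Pi_\lambda[x]$ be the minimum. There are $M^1,M^2\succeq0$, numbers $\theta_i>0$ and linear functionals $\beta_i$, all independent of $\lambda$, such that
\begin{equation}\label{eq:pick}
\Pi_\lambda[x]=\lambda M^1[x]+M^2[x]+\sum_i\phi_{\theta_i}(\lambda)\beta_i(x)^2 .
\end{equation}
If $\sum_l\omega_l=1$, then $\sum_l\omega_ly(t_l)$ is feasible, and its cost at parameter $\lambda$ exceeds $\Pi_\lambda[x]$ by
\begin{equation}\label{eq:excess}
\sum_i(\theta_i+\lambda)\theta_i^2\beta_i(x)^2
\Big(\frac1{\theta_i+\lambda}-\sum_l\frac{\omega_l}{\theta_i+t_l}\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $y^a$ minimize $Q^a[y]$ subject to $\Psi y=x$, with value $M^a[x]$. The vector $y^a$ is linear in $x$ and $Q^a$-orthogonal to $\ker\Psi$. Choose a basis $(b_i)$ of $\ker\Psi$ that is orthonormal for $Q^1$ and orthogonal for $Q^2$. Put $\theta_i=Q^2[b_i]$, and write $y^2-y^1=\sum_i\beta_i(x)b_i$. The cost of $y^1+\sum_i\alpha_ib_i$ is
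\[
\lambda M^1[x]+M^2[x]+\sum_i\big(\lambda\alpha_i^2+\theta_i(\alpha_i-\beta_i)^2\big).
\]
The $i$th summand equals
\[
\phi_{\theta_i}(\lambda)\beta_i^2+(\theta_i+\lambda)\Big(\alpha_i-\frac{\theta_i\beta_i}{\theta_i+\lambda}\Big)^2,
\]
which gives both claims.
\end{proof}

Write the two pairs of the proposition as in \eqref{eq:diag}, with factors $(V,\Lambda)$ and $(V',\Lambda')$. It suffices to find $\tilde L$ for the pairs $(\Lambda,I)$ and $(\Lambda',I)$ and the matrices $\Phi V$ and $\Psi V'$, and then to set $L=V'\tilde LV^+$. We may therefore assume $V=I$ and $V'=I$. The hypothesis then implies that the range of $\Phi$ lies in that of $\Psi$.

Consider the set
\[
\mathcal S=\{(L\Lambda L\T+S^1,\ LL\T+S^2):\Psi L=\Phi,\ S^a\succeq0\}.
\]
It is nonempty and convex. It is closed because a bound on the second component bounds $L$. Suppose that $(\Lambda',I)\notin\mathcal S$. Strict separation gives $Q^1,Q^2\succeq0$ with
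\begin{equation}\label{eq:sep}
\inf_{\Psi L=\Phi}\tr\big(Q^1L\Lambda L\T+Q^2LL\T\big)>\tr(Q^1\Lambda'+Q^2).
\end{equation}
Adding a small multiple of $I$ to each $Q^a$ preserves \eqref{eq:sep}, so we may take $Q^a\succ0$.

Let $\varphi_j$ and $\psi_j$ be the columns of $\Phi$ and $\Psi$. The infimum separates over the columns of $L$ and equals $\sum_j\Pi_{\lambda_j}[\varphi_j]$. Representing each $\beta_i$ by a vector and using \eqref{eq:pick}, we can write this sum as
\[
\tr(M^1\Phi\Lambda\Phi\T)+\tr(M^2\Phi\Phi\T)+\sum_i(\Phi W(\theta_i)\Phi\T)[\beta_i].
\]
Each term is at most the corresponding term for $(\Psi,\Lambda')$, by the hypothesis and its limits at $t=\infty$ and $t=0$. Hence the infimum is at most $\sum_j\Pi_{\lambda'_j}[\psi_j]$.

The $j$th coordinate vector is feasible for $x=\psi_j$. Therefore the last sum is at most $\tr(Q^1\Lambda'+Q^2)$, contradicting \eqref{eq:sep}. This proves that $L$ exists.

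Finally, if the original $\Psi$ is surjective, redefine $L$ as $\Psi^+\Phi$ on $\ker W^2$. This leaves $LW^aL\T$ unchanged. \qed

\subsection{Proof of Proposition~\ref{prop:nodes}}\label{app:nodes}
Let $b(z)=\prod_l(t_l-z)/(t_l+z)$. Every factor has modulus at most one for $z>0$, and $b(z)b(-z)=1$. For $\lambda\in[1/\kappa,\kappa]$, at least $2s\ge s+1$ nodes satisfy $|\log(t_l/\lambda)|\le1$. Their factors at $z=\lambda$ have modulus at most $\tanh(1/2)<1/2$. Thus $|b(\lambda)|\le\eta$, and this remains true if any one factor is deleted.

\emph{Part (a).} Fix $t>0$ and consider $(1-b(t)b(\lambda))/(t+\lambda)$ as a rational function of $\lambda$. It vanishes at infinity, and its poles are simple and lie among the points $-t_l$. Indeed, if $t$ is not a node, the numerator vanishes at $\lambda=-t$, and if $t$ is a node, then $b(t)=0$. Expanding in partial fractions and multiplying by $t\lambda$ gives numbers $\gamma_l(t)$ with
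\[
\sum_l\gamma_l(t)\phi_{t_l}(\lambda)=\big(1-b(t)b(\lambda)\big)\phi_t(\lambda).
\]
By \eqref{eq:diag}, every $\kappa$-balanced pair therefore satisfies
\[
(1-\eta)W(t)\preceq\sum_l\gamma_l(t)W(t_l)\preceq(1+\eta)W(t).
\]
Applying the left inequality to $W$ and the right one to $Y$ proves (a).

\emph{Part (b).} If $\lambda$ is a node, give that node weight one. Otherwise, choose a node $t_*$ with $|\log(t_*/\lambda)|\le1$, and let $b_*$ be $b$ with that factor deleted. Put
\[
g(t)=\frac{b_*(\lambda)b_*(t)\,(t_*-\lambda)}{(t+\lambda)(t+t_*)} .
\]
The poles of $g$ are simple and lie at $-\lambda$ and at the points $-t_l$. The residue at $-\lambda$ is one. Hence $g(t)=1/(t+\lambda)-\sum_l\omega_l/(t+t_l)$ for some real $\omega_l$. Since $g(t)=O(t^{-2})$ at infinity, we have $\sum_l\omega_l=1$. The required bound follows from $|b_*(\lambda)b_*(t)|\le\eta$ and
\[
\frac{|t_*-\lambda|}{t+t_*}\le\frac{|t_*-\lambda|}{2\sqrt{tt_*}}
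\le\sinh(1/2)\sqrt{\lambda/t}\le\sqrt{\lambda/t}.
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sdp}}\label{app:sdp}
\subsubsection{A Splitting Identity}
For a balanced pair and matrices $\Phi$ and $R$,
\begin{equation}\label{eq:split}
RW^1=t(\Phi-R)W^2\ \Longrightarrow\ \Phi W(t)\Phi\T=RW^1\Phi\T .
\end{equation}
The left side says that $g=R\T v$ is stationary in \eqref{eq:par} for $f=\Phi\T v$. Hence $\Phi W(t)\Phi\T$ equals $RW^1R\T+t(\Phi-R)W^2(\Phi-R)\T$, which simplifies to $RW^1\Phi\T$.

Given $\Phi$ and a $\kappa$-balanced pair, define
\begin{equation}\label{eq:stack}
\begin{gathered}
R_l=t_l\Phi W^2(W^1+t_lW^2)^+,\\
S=[\Phi;R_1;\dots;R_r],\qquad Y^a=SW^aS\T .
\end{gathered}
\end{equation}
Then $R_lW^1=t_l(\Phi-R_l)W^2$, so $(Y^1,Y^2)$ satisfies \eqref{eq:sdpa} and \eqref{eq:sdpb}. Applying \eqref{eq:split} to both pairs gives
\begin{equation}\label{eq:match}
E_0Y(t_l)E_0\T=E_lY^1E_0\T=\Phi W(t_l)\Phi\T .
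\end{equation}

\subsubsection{Part (a)}
At step $k$, apply \eqref{eq:stack} to $\Phi=[\Phi_{k0},\dots,\Phi_{kk}]$ and $W^a=W^a_0\oplus\dots\oplus W^a_k$. Then $\hat G^a_k=G^a_k$, and \eqref{eq:match} gives $Z_{k,l}=Z_k(t_l)$. Thus \eqref{eq:sdpc} follows from \eqref{eq:rec}.

\subsubsection{Part (b)}
By \eqref{eq:sdpb} and \eqref{eq:split}, we have $Z_{k,l}=E_0Y_k(t_l)E_0\T$. Consider the pair $Y^a_{k-1}\oplus W^a_k$ with the matrix $[F_{k-1}E_0,\ I]$, and the pair $Y^a_k$ with the surjective matrix $JE_0$. Equation \eqref{eq:sdpc} says that their profiles agree at the nodes. Propositions~\ref{prop:nodes}(a) and~\ref{prop:transfer} therefore give $L_k$ with
\begin{equation}\label{eq:L}
\begin{gathered}
JE_0L_k=[F_{k-1}E_0,\ I],\\
L_k(Y^a_{k-1}\oplus W^a_k)L_k\T\preceq\rho Y^a_k,\quad a=1,2 .
\end{gathered}
\end{equation}
Define $h_k=L_k[h_{k-1};e_k]$, and let $u_k$ consist of the last $n_u$ entries of $E_0h_k$. By induction, the first line of \eqref{eq:L} gives $z_k=E_0h_k$. The controller only has to store $h_{k-1}$, since $e_k=x_k-F_{k-1}E_0h_{k-1}$. Its order is thus at most $(r+1)p$.

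The vector $h_{k-1}$ depends only on disturbances before time $k$. By induction, the second line of \eqref{eq:L} shows that the Gramian of $h_k$ for source $a$ is at most $\rho^{k+1}Y^a_k$. Since $\log\rho\le3\eta$, we have $\rho^{T+1}\le\exp(\eps/2)\le1+\eps$. \qed

\subsection{Upper Bounds in Theorem~\ref{thm:memory}}\label{app:upper}
Take $\eta=\eps/2$, and let $G^\circ$ denote the Gramians of the given policy. For a family $Q=(Q^a_k)$ of symmetric $p\times p$ matrices, write $\langle Q,G\rangle=\sum_{a,k}\tr(Q^a_kG^a_k)$.

\subsubsection{A Bank of Regulators}
Fix $Q$ with all $Q^a_k\succ0$. For $\lambda>0$, consider the linear-quadratic problem with stage cost $(\lambda Q^1_k+Q^2_k)[z_k]$. The Riccati recursion gives a feedback $u_k=K_k(\lambda)x_k$ that is optimal from every initial time and state. Its gains are continuous in $Q$.

By \eqref{eq:diag}, we can write $W^2_j=\sum_iv_{ji}v_{ji}\T$ and $W^1_j=\sum_i\lambda_{ji}v_{ji}v_{ji}\T$, where the vectors $v_{ji}$ are linearly independent for each $j$. Choose matrices $\Omega_{jl}$, independent of $Q$, with
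\[
\Omega_{jl}v_{ji}=\omega_l(\lambda_{ji})v_{ji},\qquad\textstyle\sum_l\Omega_{jl}=I .
\]
Simulate $r$ copies of \eqref{eq:dyn}. Copy $l$ is driven by the disturbances $\Omega_{jl}e_j$ and uses the gains $K_k(t_l)$. Let $\pi(Q)$ be the policy that applies the sum of their inputs. The true state is then the sum of their states, and $\pi(Q)$ has Hankel rank at most $nr$.

For any policy,
\begin{equation}\label{eq:lagr}
\langle Q,G\rangle=\sum_{j,i}\sum_{k\ge j}(\lambda_{ji}Q^1_k+Q^2_k)[\Phi_{kj}v_{ji}] .
\end{equation}
Fix $(j,i)$ and put $\lambda=\lambda_{ji}$. Apply Lemma~\ref{lem:ls} on the space of undisturbed trajectories $(z_j,\dots,z_T)$, with $\Psi$ returning the initial state and $x=v_{ji}$. The inner sum in \eqref{eq:lagr} is at least $\Pi_\lambda[x]$ for every policy.

Under $\pi(Q)$, the response to $e_j=x$ is $\sum_l\omega_l(\lambda)y(t_l)$. By \eqref{eq:excess} and Proposition~\ref{prop:nodes}(b), its excess cost is at most
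\[
\eta^2\sum_m\phi_{\theta_m}(\lambda)\beta_m(x)^2\le\eps\,\Pi_\lambda[x].
\]
Summing over $(j,i)$ shows that the continuous map $f(Q)=G(\pi(Q))-(1+\eps)G^\circ$ satisfies
\begin{equation}\label{eq:walras}
\langle Q,f(Q)\rangle\le0 .
\end{equation}

\subsubsection{Choice of the Weights}
Averaging the policies $\pi(Q)$ would increase the order, so we use a fixed point. Let $D=2p(T+1)$ and $0<\mu<1/D$. Let $\Delta_\mu$ be the compact convex set of families with $Q^a_k\succeq\mu I$ and total trace one.

Map $Q\in\Delta_\mu$ to the Euclidean projection of $Q+f(Q)$ onto $\Delta_\mu$. By Brouwer's theorem, this map has a fixed point $Q_\mu$. The projection inequality and \eqref{eq:walras} give
\[
\langle Q',f(Q_\mu)\rangle\le\langle Q_\mu,f(Q_\mu)\rangle\le0
\qquad\text{for all }Q'\in\Delta_\mu .
\]
Let $Q'$ equal $\mu I$ in every block, and add $(1-\mu D)vv\T$ to block $(a,k)$, where $v$ is a unit vector. Since $f(Q_\mu)\succeq-(1+\eps)G^\circ$ blockwise, we obtain
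\begin{equation}\label{eq:mu}
f(Q_\mu)^a_k\preceq\frac{\mu(1+\eps)\langle I,G^\circ\rangle}{1-\mu D}\,I .
\end{equation}

Multiply each gain $U_{kj}$ of $\pi(Q_\mu)$ on the right by the orthogonal projector onto the range of $W^2_j$. This preserves the Gramians and does not increase the Hankel rank. By \eqref{eq:mu} with $a=2$, the resulting gains stay bounded as $\mu\to0$. A subsequence therefore converges.

The limit has Hankel rank at most $nr$, and by \eqref{eq:mu} its Gramians are at most $(1+\eps)G^\circ$. Together with \eqref{eq:hankel} and \eqref{eq:r}, this proves (a). The upper bound in (c) follows by applying (a) to the data \eqref{eq:reg} with accuracy $\eps/3$, and then using \eqref{eq:sandwich}. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:memory}}\label{app:lower}
\subsubsection{A Delayed Correction Task}
Let $A_k=B_k=I_n$ and $T\ge2M$. The intensities will be positive definite at the times $j=0,\dots,M-1$ and zero afterwards. The reference policy acts only at the times $k_m=T-M+m$, for $m=0,\dots,M-1$, where it applies
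\[
u_{k_m}=-\sum_{j<M}R_{mj}e_j,\qquad\sum_mR_{mj}=I .
\]
Its Gramians for $x_T$ and for all other inputs vanish, and so must those of any substitute. A substitute is therefore described on these disturbances by a block matrix $R'$ with $\sum_mR'_{mj}=I$. Since $-R'$ is part of the Hankel block at time $M$, \eqref{eq:hankel} gives
\begin{equation}\label{eq:rankR}
\text{order}\ge\rank R'-n .
\end{equation}

\subsubsection{Choice of the Data}
For $h>0$, let $W^1_j=\exp(hj/2)I$ and $W^2_j=\exp(-hj/2)I$ for $j<M$. These data are $\kappa$-balanced if $h(M-1)\le\log\kappa$. Put
\[
S_{mj}=\sech\frac{h(m-j)}2,\quad\sigma_j=\sum_mS_{mj},\quad
R_{mj}=\frac{S_{mj}}{\sigma_j}I .
\]
Weight the traces of the two Gramians of $u_{k_m}$ by $\exp(-hm/2)$ and $\exp(hm/2)$, respectively, and sum over $m$. The result is
\[
\mathcal L(R')=\sum_{m,j}\frac2{S_{mj}}\|R'_{mj}\|_F^2 .
\]
Since $\sigma_j\ge1$, we have $\mathcal L(R)=\sum_j2n/\sigma_j\le2nM$. The matrix $R_{mj}/S_{mj}$ does not depend on $m$, and the block columns of $R'-R$ sum to zero. Hence $\mathcal L(R')=\mathcal L(R)+\mathcal L(R'-R)$. A relative $\eps$-substitute has $\mathcal L(R')\le(1+\eps)\mathcal L(R)$, so
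\begin{equation}\label{eq:close}
\|R'-R\|_F^2\le\tfrac12\mathcal L(R'-R)\le\eps nM .
\end{equation}

\subsubsection{The Rank Estimate}
Assume $h\le1$. By Poisson summation, the symbol of the Toeplitz matrix $S$ satisfies, for $|\vartheta|\le\pi$,
\begin{align*}
\sum_{k\in\mathbb Z}\sech\frac{hk}2\,\cos k\vartheta
&=\frac{2\pi}h\sum_{k\in\mathbb Z}\sech\frac{\pi(\vartheta+2\pi k)}h\\
&\ge\frac{2\pi}h\exp(-\pi^2/h).
\end{align*}
The right side is thus a lower bound on the eigenvalues of $S$. Comparison with an integral gives $\sigma_j\le1+2\pi/h\le8/h$. Every squared singular value of $R$ is therefore at least $\frac12\exp(-2\pi^2/h)$. The Eckart--Young theorem and \eqref{eq:close} yield
\begin{equation}\label{eq:ey}
\rank R'\ge nM\big(1-2\eps\exp(2\pi^2/h)\big).
\end{equation}

For (b), take $h=2\pi^2/\log(1/(4\eps))$, which is at most one for small $\eps$, and $M=\lfloor h^{-1}\log\kappa\rfloor+1$. By \eqref{eq:rankR} and \eqref{eq:ey}, the order is at least
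\[
n\Big(\frac{\log\kappa\,\log(1/(4\eps))}{4\pi^2}-1\Big).
\]
This proves (b) when $\eps_0$ is small enough.

For the lower bound in (c), use (b) with $\kappa=\eps^{-1/2}$ and accuracy $2\sqrt\eps$, decreasing $\eps_0$ if necessary. For these data $G^1_k+G^2_k\preceq(1+\kappa)G^a_k$, so every $\eps$-substitute is a relative $2\sqrt\eps$-substitute.

For (d), take $\eps=0$, $M=\lfloor T/2\rfloor$ and $h=(\log2)/M$ in \eqref{eq:ey}. \qed

\subsubsection{Proof of Remark~\ref{rem:window}}
Take $n=1$, $M=2$ and $h=\log\kappa$. We have $\delta_k=e_0+e_1$ for $k\ge1$, and any substitute has $x_{T-2}=e_0+e_1$. If it is memoryless or has $\gamma_h\le T-2$, then $R'_{m0}=R'_{m1}=\alpha_m$ with $\alpha_0+\alpha_1=1$. Since $2/S_{01}\ge\sqrt\kappa$, we get $\mathcal L(R')\ge\sqrt\kappa(\alpha_0^2+\alpha_1^2)\ge\sqrt\kappa/2$, whereas $\mathcal L(R)\le4$. \qed

\subsection{Proof of Proposition~\ref{prop:output}}\label{app:output}
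By \eqref{eq:reg} and \eqref{eq:sandwich}, it suffices to treat balanced data. Take $\eta$ as in Theorem~\ref{thm:sdp}.

\subsubsection{Compression of a History}
Let $(P^1,P^2)$ be $\kappa$-balanced, and let $\Phi$ have $p'$ rows. We claim that some matrix $M$ satisfies
\begin{equation}\label{eq:compress}
\rank M\le(r+2)p',\quad\Phi M=\Phi,\quad MP^aM\T\preceq\rho P^a .
\end{equation}
Form $S$ and $Y^a=SP^aS\T$ as in \eqref{eq:stack}. By \eqref{eq:match} and Proposition~\ref{prop:nodes}(a), we have $E_0Y(t)E_0\T\preceq\rho\,\Phi P(t)\Phi\T$. Proposition~\ref{prop:transfer} gives $L$ with $LY^aL\T\preceq\rho P^a$ and $\Phi L=E_0$ on the range of $Y^2$. Let $\Gamma$ be the orthogonal projector onto the range of $P^2$. Then $M=LS\Gamma+\Phi^+\Phi(I-\Gamma)$ satisfies \eqref{eq:compress}.

\subsubsection{The Controller}
Under \emph{law $a$}, let the $e_j$ be independent centered Gaussian vectors with covariances $W^a_j$. Then $G^a_k=\Cov_a(z_k)$ for every policy. Write $\bar v_k=[v_0;\dots;v_k]$ and $P^a_k=\Cov_a(\bar v_k)$. These pairs are $\kappa$-balanced.

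Let $N^a_k\bar v_k$ be the Kalman estimate of $\delta_k$ under law $a$. By the filter recursion, $N^a_k[h;v]$ depends on $h$ only through $N^a_{k-1}h$.

Put $\hat x_k=x_k-\delta_k$. Under the given policy, write $u_k=K_k\bar v_k$ and $\hat x_{k+1}=X_k\bar v_k$, so that
\[
X_k[h;v]=A_kX_{k-1}h+B_kK_k[h;v].
\]
Let $M_k$ be given by \eqref{eq:compress} for the pair $P^a_k$ and $\Phi=[X_k;N^1_k;N^2_k]$. The new policy feeds a compressed history to the old one:
\[
g_k=[M_{k-1}g_{k-1};v_k],\qquad u_k=K_kg_k .
\]
It stores the coordinates of $M_kg_k$ in the range of $M_k$. It also stores $\hat x_{k+1}$, from which it computes $v_{k+1}=y_{k+1}-H_{k+1}\hat x_{k+1}$. Its order is at most $3n(r+2)+n$. Since $\Phi M_k=\Phi$, induction gives
\begin{equation}\label{eq:inv}
N^a_kg_k=N^a_k\bar v_k,\qquad\hat x_{k+1}=X_kg_k
\end{equation}
under the new policy.

\subsubsection{The Gramians}
Fix $a$ and let $\Theta=[I;H_kA_{k-1}N^a_{k-1}]$. Let $\iota_k$ be the innovation under law $a$, which is independent of $\bar v_{k-1}$. By \eqref{eq:inv},
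\[
\bar v_k=\Theta\bar v_{k-1}+[0;\iota_k],\qquad
g_k=\Theta M_{k-1}g_{k-1}+[0;\iota_k].
\]
Induction and \eqref{eq:compress} give $\Cov_a(g_k)\preceq\rho^kP^a_k$.

Define $\Xi[h;v]=\big[X_{k-1}h+N^a_k[h;v];\,K_k[h;v]\big]$. Under the new policy,
\[
z_k=\Xi g_k+[\delta_k-N^a_k\bar v_k;0].
\]
Under the old policy, the same formula holds with $\bar v_k$ in place of $g_k$. The last term is independent of $\bar v_k$, and hence of $g_k$. Therefore $G'^a_k\preceq\rho^kG^a_k\preceq(1+\eps)G^a_k$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
\subsubsection{Lower Bound}
We use the delayed correction task in $\Rb^3$, with $R$ equal to the identity. Any further states are left undisturbed, and any further sources are set to zero. Let $\theta=(3\eps)^{1/4}\le1$. To an orthonormal basis $(f_1,f_2,f_3)$, associate the intensity
\[
f_1f_1\T+\theta^2f_2f_2\T+\theta^4f_3f_3\T .
\]
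Source 1 uses the standard basis, and source 2 uses that basis in reverse order. At time $j$, source 3 uses $f_1=(1,1,1)\T/\sqrt3$ together with a fixed orthonormal basis of $f_1^\perp$ rotated by the angle $j/M$.

Every intensity at a time $j<M$ lies between $3\eps I$ and $I$. An $\eps$-substitute therefore satisfies
\[
R'_{mj}W^a_jR'^{\mathrm T}_{mj}\preceq W^a_m+3\eps I\preceq2W^a_m .
\]
Express $R'_{mj}$ in the bases of source $a$, using time $j$ for the columns and time $m$ for the rows. Its $(i',i)$ entry has modulus at most $\sqrt2\,\theta^{i'-i}$. In particular, the entries below the diagonal are $O(\theta)$.

Sources 1 and 2 show that $R'_{mj}$ is diagonal in the standard basis, up to $O(\theta)$. The first column for source 3 shows that $R'_{mj}f_1$ is within $O(\theta)$ of a multiple of $f_1$. Hence $R'_{mj}=\alpha_{mj}I+O(\theta)$ for a scalar $\alpha_{mj}$. The $(3,2)$ entry for source 3 then gives
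\[
|\alpha_{mj}\sin((m-j)/M)|=O(\theta).
\]
Thus $\|R'_{mj}\|=O(\theta M)$ for $m\ne j$. The column sums give $\|R'_{jj}-I\|=O(\theta M^2)$, and so $\|R'-I\|=O(\theta M^2)$.

Take $M=\lfloor c_0\theta^{-1/2}\rfloor$ with a small absolute constant $c_0$. Then $R'$ is invertible, and \eqref{eq:rankR} bounds the order below by $3M-n$. This proves the lower bound. If $M=0$, the bound is trivial for small $c$.

\subsubsection{Upper Bound}
We recall the standard argument for one source. Given Gramians $G_k$, set $K_k=G^{ux}_k(G^{xx}_k)^+$. A Schur complement shows that $[I;K_k]G^{xx}_k[I;K_k]\T\preceq G_k$. By induction, the feedback $u_k=K_kx_k$ has Gramians at most $G_k$.

For $q$ sources, let $V_j=(\sum_aW^a_j)^{1/2}$ and $\Lambda^a_j=V_j^+W^a_jV_j^+$. Then $0\preceq\Lambda^a_j\preceq I$ and $W^a_j=V_j\Lambda^a_jV_j$. Using an $\eps/2$-net in the operator norm, divide the times into at most $(C/\eps)^{qn^2}$ classes. Each class has matrices $\hat\Lambda^a$ such that, for all its members $j$,
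\begin{equation}\label{eq:net}
\Lambda^a_j\preceq\hat\Lambda^a\preceq\Lambda^a_j+\eps I .
\end{equation}

Fix a class and consider \eqref{eq:dyn} with $n\times n$ matrices as states. At each time $j$ in the class, let the disturbance be a scalar multiple of $V_j$, with unit intensity. This system has one source, and $\Upsilon_{kj}=\Phi_{kj}V_j$ are the responses of one of its policies. The one-source argument gives a memoryless feedback whose responses $\Upsilon'_{kj}$ satisfy
\[
\sum_j\vect(\Upsilon'_{kj})\vect(\Upsilon'_{kj})\T\preceq
\sum_j\vect(\Upsilon_{kj})\vect(\Upsilon_{kj})\T ,
\]
with sums over the class. Consequently,
\[
\sum_j\Upsilon'_{kj}\hat\Lambda^a\Upsilon'^{\mathrm T}_{kj}
\preceq\sum_j\Upsilon_{kj}\hat\Lambda^a\Upsilon_{kj}\T .
\]

Let the new gain $U_{kj}$ be the input part of $\Upsilon'_{kj}V_j^+$. The new Gramians are $\sum_j\Upsilon'_{kj}\Lambda^a_j\Upsilon'^{\mathrm T}_{kj}$. Summing the last inequality over the classes and using \eqref{eq:net} proves \eqref{eq:sub}.

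Finally, let $X'_{kj}$ be the state part of $\Upsilon'_{kj}$. The disturbances of one class before time $k$ affect later inputs only through $\sum_{j<k}\vect(X'_{kj})\otimes V_j^+e_j$, which has $n^3$ entries. The bound on the order now follows from \eqref{eq:hankel}. \qed

\begin{thebibliography}{99}
\bibitem{KLN} G. Kotsalis, G. Lan, and A. Nemirovski, ``Convex optimization for finite horizon robust covariance control of linear stochastic systems,'' arXiv:2007.00132, 2020.
\bibitem{BBN} A. Ben-Tal, S. Boyd, and A. Nemirovski, ``Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems,'' \emph{Math. Program.}, vol. 107, 2006.
\bibitem{AST} A. T. Abdul, A. D. Saravanos, and E. A. Theodorou, ``Scaling robust optimization for swarms: A distributed perspective,'' arXiv:2508.11799, 2025.
\bibitem{BB} I. M. Balci and E. Bakolas, ``Exact SDP formulation for discrete-time covariance steering with Wasserstein terminal cost,'' arXiv preprint, 2022.
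\bibitem{LRT} F. Liu, G. Rapakoulias, and P. Tsiotras, ``Optimal covariance steering for discrete-time linear stochastic systems,'' \emph{IEEE Trans. Autom. Control}, vol. 70, 2025.
\bibitem{KO} N. Kumagai and K. Oguri, ``On the optimality of Markovian policies for chance-constrained covariance steering,'' arXiv:2608.22589, 2026.
\bibitem{KR} P. P. Khargonekar and M. A. Rotea, ``Multiple objective optimal control of linear systems: The quadratic norm case,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{AD} W. N. Anderson and R. J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol. 26, 1969.
\bibitem{Ameur} Y. Ameur, ``The Calder\'on problem for Hilbert couples,'' \emph{Ark. Mat.}, vol. 41, 2003.
\bibitem{Donoghue} W. F. Donoghue, ``The interpolation of quadratic norms,'' \emph{Acta Math.}, vol. 118, 1967.
\bibitem{BT} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 38, 2017.
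\bibitem{MPT} Y. Maday, A. T. Patera, and G. Turinici, ``A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations,'' \emph{J. Sci. Comput.}, vol. 17, 2002.
\bibitem{Debreu} G. Debreu, ``Market equilibrium,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 42, 1956.
\bibitem{DV} P. Dewilde and A.-J. van der Veen, \emph{Time-Varying Systems and Computations}. Kluwer, 1998.
\end{thebibliography}
\end{document}
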